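# Solvability and shift-splitting for the asymmetric saddle point problems of variable-density Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stokes problem with the constraint $\operatorname{div}(\rho u)=0$ leads to asymmetric saddle point systems. For constant density $\rho$, the shift-splitting method converges on them for every viscosity and every shift. We consider smooth positive densities and no-slip conditions on a bounded Lipschitz domain in two or three dimensions, and determine all densities for which the problem is uniquely solvable for every viscosity. They are the constants and, in simply connected planar domains only, the densities $(a+b\cdot x+c|x|^2)^{-2}$. For every other density, some positive polynomial viscosity admits a nonzero flow without forcing. For another such viscosity the problem is well posed, but the shift-splitting iteration is undefined or divergent for every positive definite shift, on all sufficiently fine meshes of any stable conforming discretization. In three dimensions and in simply connected planar domains we also find the exact order of the least viscosity contrast at which uniqueness fails. For $\rho=e^{-tx_d}$ and $t\to0$, it is $t^{-2}$ and $t^{-4}$, respectively.

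## 1 Introduction

For a linear system $\mathcal A\mathbf x=\mathbf f$ and a symmetric positive definite (SPD) matrix $W$, the shift-splitting (SS) iteration is
$$
(W+\mathcal A)\mathbf x^{(k+1)}=(W-\mathcal A)\mathbf x^{(k)}+2\mathbf f. \tag{1}
$$
Bai, Yin and Su [2] introduced it with $W=\alpha I$ for non-Hermitian positive definite matrices. Cao, Du and Niu [5] proved its unconditional convergence for classical saddle point problems, and Chen and Ma [7] allowed two parameters. Wu and Salkuyeh [17] then considered the asymmetric matrix
$$
\mathcal A=\begin{bmatrix}A&B^T\\-C&0\end{bmatrix}, \tag{2}
$$
with $A$ SPD and $B$, $C$ of full row rank. They proved convergence for all $\alpha>0$ when $C=kB$ with $k>0$, and tested this case on a Stokes problem. Their criterion for other $C$ involves the eigenvectors of the iteration matrix.

In a Stokes problem, $k$ plays the role of a constant density. If the density and the viscosity vary, the problem becomes
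$$
-\operatorname{div}(2\mu Eu)+\nabla p=f,\qquad \operatorname{div}(\rho u)=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{3}
$$
where $Eu$ is the trace-free symmetric gradient. These are the flow equations of the truncated anelastic liquid approximation in mantle convection. There $\rho$ is a fixed profile, while $\mu$ changes at every time step and ranges over several orders of magnitude. The resulting systems (2) are solved at large scale by Heister et al. [12] and Burkhart et al. [4]. The model is known to be unsuitable for computing the dissipation [1].

The abstract theory of such systems is due to Nicolaides [14]. The solvability results that we know for Stokes problems with a prescribed density are perturbative. Bernardi et al. [3] and Caucao, Mora and Oyarzúa [6] assume that the density varies little, and Ern [9] assumes this of both the density and the viscosity.

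We ask which densities give a problem that is solvable for every viscosity, and whether the convergence theorem for $C=kB$ survives a small variation of the density. Throughout, $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain, $d\in\{2,3\}$, and $\rho$ is smooth and positive on $\overline\Omega$. We prove the following.

* Problem (3) is uniquely solvable for every viscosity if and only if $\rho$ is constant, or $\Omega$ is planar and simply connected and $\rho^{-1/2}$ belongs to
$$\mathcal P=\operatorname{span}\{1,x_1,x_2,|x|^2\}$$
(Theorem 1).
* For every other density, however close to a constant, there is a well-posed problem (3) for which no SPD shift makes (1) converge, once a stable conforming discretization is fine enough (Theorem 3).
* Suppose that $d=3$ or that $\Omega$ is simply connected. Under uniform bounds on the shape of the profile, we determine the critical viscosity contrast up to constant factors. It is governed by $\nabla\log\rho$ if $d=3$, and by a Schwarzian derivative of $\rho$ if $d=2$ (Theorem 2).

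The main construction is a stiff rotor in a finely layered bearing. The use of stiff and soft layers to build mechanisms comes from the theory of composites, in particular from Milton and Cherkaev [13]. One estimate is an instance of compensated compactness [16], and Lemma 2 is a form of the parity argument of Fitzpatrick and Pejsachowicz [10]. We prove the versions that we need.

The notation is as follows. A *viscosity*, or *weight*, on $\Omega$ is a measurable function bounded above and below by positive constants. Its *contrast* is $\kappa(\mu)=\operatorname{ess\,sup}\mu/\operatorname{ess\,inf}\mu$. We write $a\odot b=\frac12(a\otimes b+b\otimes a)$, $\nabla^\perp=(-\partial_2,\partial_1)$, and $\operatorname{dev}$ for the trace-free part of a matrix. Further,
$$
V=H_0^1(\Omega)^d,\qquad Q=L_0^2(\Omega),\qquad X_\rho=\{u\in V:\operatorname{div}(\rho u)=0\},\qquad X=X_1,
$$
$$
a_\mu(u,v)=\int\mu\,Eu:Ev,\qquad \|F\|_\mu^2=\int\mu|F|^2 .
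$$
The symbol $\lesssim$ hides a constant factor, and $\asymp$ denotes a two-sided bound. We use Korn's inequalities and the standard theory of the incompressible Stokes problem and its mixed approximation [11].

Section 2 treats solvability and Section 3 treats the SS method. Section 4 gives examples, and Section 5 concludes.

## 2 The solvability of the asymmetric problem

Put $b=\nabla\log\rho$. The weak form of (3) asks for $(u,p)\in V\times Q$ with
$$
2a_\mu(u,v)-(p,\operatorname{div}v)=\langle f,v\rangle,\qquad (q,\operatorname{div}u+b\cdot u)=0 \tag{4}
$$
for all $(v,q)\in V\times Q$. The second equation says that $\operatorname{div}(\rho u)$ is a constant multiple of $\rho$. Integration shows that the constant is zero.

For $u\in V$, let $K_\mu u\in V$ be the solution $z$ of the classical Stokes problem
$$
a_\mu(z,v)=0\quad(v\in X),\qquad (q,\operatorname{div}z)=-(q,b\cdot u)\quad(q\in Q). \tag{5}
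$$
The operator $K_\mu$ is compact and depends continuously on $\mu\in L^\infty$. Problem (4) is equivalent to $(I-K_\mu)u=u_f$, where $u_f$ is the incompressible Stokes velocity for the force $f$.

We call $\mu$ *regular* if $I-K_\mu$ is invertible, and *singular* otherwise. For regular $\mu$, problem (4) is well posed for all $f\in V'$. For singular $\mu$, it has a solution with $f=0$ and $u\ne0$. Equivalently, the operator
$$
F_\mu:X_\rho\to X',\qquad F_\mu u=a_\mu(u,\cdot),
$$
has a nontrivial kernel.

### 2.1 Four lemmas

Let $T$ be a compact operator on a real Hilbert space, with $I-T$ invertible. The Leray–Schauder index is $\operatorname{ind}(I-T)=(-1)^\nu$, where $\nu$ is the total algebraic multiplicity of the eigenvalues of $T$ in $(1,\infty)$.

**Lemma 1** ([8]). *The index is locally constant in the operator norm, multiplicative, and invariant under similarity. In finite dimensions it is the sign of the determinant.*

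We call $\mu$ *odd* if it is regular and $\operatorname{ind}(I-K_\mu)=-1$.

**Lemma 2.** *Let $\mu_0,\mu_1\in C(\overline\Omega)$ be viscosities and $\mu_t=(1-t)\mu_0+t\mu_1$. Suppose that*
$$F_{\mu_t}=U_t(I-T_t)W_t,\qquad 0\le t\le1,$$
*where $T_t$ is compact on a fixed Hilbert space, $U_t$ and $W_t$ are isomorphisms, and all three are norm continuous in $t$. If $I-T_0$ and $I-T_1$ are invertible with opposite indices, then there are a singular polynomial viscosity and an odd polynomial viscosity, both of contrast at most $2\max_i\kappa(\mu_i)$.*

*Proof.* Let $d_\rho u\in Q$ be $\operatorname{div}u+b\cdot u$ minus its mean. This operator has kernel $X_\rho$. It is onto, because $\operatorname{div}(\rho u)=\rho(q-c)$ is solvable when the constant $c$ makes the right side have mean zero. Set
$$\mathcal F^\rho_tu=\big(a_{\mu_t}(u,\cdot)|_X,\ d_\rho u\big).$$
Then $\mathcal F_t^1$ is an isomorphism and $\mathcal F_t^\rho=\mathcal F_t^1(I-K_{\mu_t})$. On $V=X_\rho\oplus X_\rho^\perp$, the operator $\mathcal F^\rho_t$ is block triangular. Its diagonal blocks are $F_{\mu_t}$ and an isomorphism. Hence
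$$
I-K_{\mu_t}=\widetilde U_t\big((I-T_t)\oplus I\big)\widetilde W_t
$$
with continuous families of isomorphisms $\widetilde U_t$, $\widetilde W_t$.

Conjugating by $\widetilde W_t$ shows that $\widetilde W_t\widetilde U_t$ is a compact perturbation of the identity. It is invertible for all $t$, so its index is constant. By multiplicativity, $I-K_{\mu_0}$ and $I-K_{\mu_1}$ have opposite indices.

This remains true if $\mu_0,\mu_1$ are replaced by close uniform polynomial approximations. One of these polynomials is odd. Some convex combination of them is singular, since the index would otherwise be constant along the segment. The contrast of a convex combination is at most the larger of the two contrasts. ∎

Let $\mathcal X$ be the space of compactly supported divergence-free fields in $H^1(\mathbb R^d)^d$. Extension by zero embeds $X$ in $\mathcal X$. For $v\in\mathcal X$ put $\hat v=v$ if $d=3$. If $d=2$, let $\hat v$ be the compactly supported stream function, so that $v=\nabla^\perp\hat v$. With $g=\rho^{-1/2}$, define
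$$
G_\rho=\begin{cases}\nabla\log\rho,&d=3,\\ g^{-1}E\nabla^\perp g,&d=2,\end{cases}
\qquad\quad
G[\hat v]=\begin{cases}\operatorname{dev}(G\odot v),&d=3,\\ \hat v\,G,&d=2.\end{cases} \tag{6}
$$
In the plane,
$$
E\nabla^\perp\phi=\begin{bmatrix}-\phi_{12}&\frac12(\phi_{11}-\phi_{22})\\ \frac12(\phi_{11}-\phi_{22})&\phi_{12}\end{bmatrix},
$$
and this vanishes on a connected open set exactly when $\phi\in\mathcal P$ there. Up to a fixed rotation, the planar $G_\rho$ is the Schwarzian tensor of the metric $\rho|dx|^2$ in the sense of Osgood and Stowe [15]. A *hole* of a planar $\Omega$ is a bounded component of $\mathbb R^2\setminus\Omega$.

**Lemma 3.** *Let $x_0\in\Omega$. There are an isomorphism $J:X\to X_\rho$, a smooth positive function $\beta$, a linear operator $M$ and a constant $c$ such that, for $v\in X$,*
$$
E(Jv)=\beta\,(Ev-Mv),\qquad |Mv|\le c\,(|v|+|\hat v|)\quad\text{in }\Omega, \tag{7}
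$$
*and $Mv=G_\rho[\hat v]$ near $x_0$. If $d=3$ or $\Omega$ is simply connected, one can take $Mv=G_\rho[\hat v]$ in all of $\Omega$, with $\beta=1/\rho$ for $d=3$ and $\beta=g$ for $d=2$.*

*Proof.* For $d=3$ take $Jv=v/\rho$.

For $d=2$, choose a smooth positive $\sigma$ that is constant near each hole and equals $1/g$ near $x_0$. If there are no holes, take $\sigma=1/g$ on $\overline\Omega$. The stream functions of $X$ are the functions in $H^2(\mathbb R^2)$ that are constant on each hole and vanish on the unbounded component of $\mathbb R^2\setminus\Omega$. Multiplication by $\sigma$ is an automorphism of this space. So $Jv=\rho^{-1}\nabla^\perp(\sigma\hat v)$ is an isomorphism, and the product rule gives (7) with $\beta=\sigma/\rho$.

Where $\sigma=1/g$, we have $Jv=g\nabla^\perp\phi-\phi\nabla^\perp g$ with $\phi=\hat v$. For planar vectors, $\operatorname{dev}(a\odot a'^\perp)=\operatorname{dev}(a'\odot a^\perp)$. The first-order terms therefore cancel, and
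$$
E\big(g\nabla^\perp\phi-\phi\nabla^\perp g\big)=g\,E\nabla^\perp\phi-\phi\,E\nabla^\perp g. \tag{8}
$$
This gives $Mv=G_\rho[\hat v]$. ∎

For a weight $\eta$, define $T_\eta:X\to X$ by
$$a_\eta(T_\eta v,z)=\int\eta\,Mv:Ez\qquad(z\in X).$$
This operator is compact. The field $ET_\eta v$ is the orthogonal projection of $Mv$ onto $EX$ in the norm $\|\cdot\|_\eta$. By (7),
$$
a_\mu(Jv,z)=a_\eta(v-T_\eta v,z),\qquad \eta=\beta\mu. \tag{9}
$$
This is a factorization of the kind required in Lemma 2.

From now on $w=e^{2x_1}$ and $\mathcal B=\{|x|<2\}$.

**Lemma 4.** *For $z\in\mathcal X$,*
$$
\|\hat z\|_w\le\|z\|_w\le\|\nabla z\|_w\le\sqrt2\,\|Ez\|_w. \tag{10}
$$
*If $D^+\Subset\mathcal B$ is a smooth convex domain, then, with a constant depending only on $D^+$,*
$$
\int_{\mathbb R^d\setminus D^+}w\big(|\hat z|^2+|z|^2+|\nabla z|^2\big)\lesssim\int_{\mathbb R^d\setminus D^+}w|Ez|^2. \tag{11}
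$$

*Proof.* After conjugation with $e^{x_1}$, the gradient has the Fourier symbol $i\xi-e_1$, of length at least one. For complex vectors, $|a\odot a'|^2\ge\frac12|a|^2|a'|^2$. Since $Ez$ is the full symmetric gradient of $z$, Plancherel's theorem gives (10).

By Korn's inequality, there is a rigid motion $k$ with
$$\|z-k\|_{H^1(\mathcal B\setminus \overline{D^+})}\lesssim\|Ez\|_{L^2(\mathcal B\setminus D^+)}.$$
The flux of $z-k$ through $\partial D^+$ is zero. So $z-k$ has a divergence-free extension $y$ to $D^+$ that satisfies the same bound. Replace $z$ by $k+y$ in $D^+$. This changes neither $z$ nor $\hat z$ outside $D^+$, and (10) for the new field gives (11). ∎

### 2.2 A rotor in a layered bearing

We construct a weight for which $T_\eta$ is close to twice a projection of rank one. Thin alternating stiff and soft layers leave a stiff core essentially one cheap motion $v_0$. We shape the layers so that $Mv_0$ is close to $2Ev_0$. In this subsection, hidden constants depend only on $d$.

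Let $R=x_1e_2-x_2e_1$. For $d=3$, put $k_i=2x_ix-|x|^2e_i$, so that $Ek_i=0$ and $\operatorname{div}k_i=6x_i$, and set
$$
D=\{x_1^2+x_2^2+2x_3^2<1\},\qquad G_0=e_1,\qquad \hat R=R,
$$
$$
Y=\tfrac12x_2R-\tfrac1{12}k_1,\qquad Z=\tfrac12x_1R+\tfrac1{12}k_2 .
$$
For $d=2$, set
$$
D=\{|x|<1\},\qquad G_0=2e_1\odot e_2,\qquad \hat R=\tfrac12(|x|^2-1),
$$
$$
Y=\tfrac1{24}\nabla^\perp\big(x_1x_2(|x|^2-3)\big),\qquad Z=\tfrac1{24}\nabla^\perp\big((x_1^2-x_2^2)(|x|^2-3)\big).
$$
In both cases, differentiation gives
$$
\operatorname{div}Y=0,\qquad (R\cdot\nabla)Y-(Y\cdot\nabla)R=Z,\qquad 2EZ=G_0[\hat R]. \tag{12}
$$

Let $\Sigma=\partial D$, with outer normal $n$. We need the following property.

**(P)** *The rigid motions tangent to $\Sigma$ are the multiples of $R$, and $Z\cdot n$ is not the normal trace of a rigid motion.*

For $d=2$, the normal traces of rigid motions are linear, whereas $Z\cdot n=-x_1x_2/3$. For $d=3$, use the normal vector $(x_1,x_2,2x_3)$. Its product with the rigid motion $a+a'\times x$ is
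$$a_1x_1+a_2x_2+2a_3x_3+x_3(a_1'x_2-a_2'x_1),$$
and its product with $Z$ on $\Sigma$ is $x_2(1+x_3^2)/12$. Comparing parities in $x_1,x_2,x_3$ proves (P).

Let $s$ be the signed distance to $\Sigma$, negative in $D$, and extend $n$ as $\nabla s$. Fix $s_0\in(0,\frac12)$ such that normal coordinates are smooth on $\{|s|\le2s_0\}$. Put
$$U=\{|s|<s_0\},\qquad D^\pm=\{s<\pm s_0\}.$$
Let $\Phi_\varepsilon$ be the flow of $Y$. It preserves volume, and it is defined near $\overline{\mathcal B}$ for small $|\varepsilon|$. Set
$$
s_\varepsilon=s\circ\Phi_{-\varepsilon},\qquad R_\varepsilon=(\nabla\Phi_\varepsilon\,R)\circ\Phi_{-\varepsilon},\qquad n_\varepsilon=\nabla s_\varepsilon/|\nabla s_\varepsilon| .
$$
Then $\operatorname{div}R_\varepsilon=0$, and $R_\varepsilon\cdot n_\varepsilon=0$ in $U$. By (12),
$$
R_\varepsilon=R+\varepsilon Z+O(\varepsilon^2)\ \text{ in }C^1(\overline{\mathcal B}),\qquad n_\varepsilon=n+\varepsilon j+O(\varepsilon^2)\ \text{ in }C^1(\overline U),
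$$
where $j$ is a smooth field. Expanding $|n_\varepsilon|=1$ and $R_\varepsilon\cdot n_\varepsilon=0$ gives
$$
j\cdot n=0,\qquad j\cdot R=-Z\cdot n. \tag{13}
$$

Fix a smooth 1-periodic function $\chi$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ near $\frac12$. For $i=0,1$, fix a smooth nonnegative 1-periodic function $\chi_i$ of mean one, supported where $\chi=i$. For $0<\delta<s_0/2$ and small $\varepsilon\in(0,\delta)$, put
$$
\omega_0=\delta^{3/2}\varepsilon^2,\qquad N=\lceil\omega_0^{-1/2}\rceil,\qquad S_\varepsilon=\{0<s_\varepsilon<\delta\}\Subset U .
$$
The weight is $\eta_\varepsilon=\omega w$, where
$$
\omega=1-(1-\omega_0)\,\chi(Ns_\varepsilon/\delta)\ \text{ in }S_\varepsilon,\qquad \omega=1\ \text{ elsewhere}.
$$
It is smooth, and $\omega_0w\le\eta_\varepsilon\le w$.

Define $\Theta(t)=\delta^{-1}\int_t^\delta\chi_1(N\tau/\delta)\,d\tau$ on $[0,\delta]$, with $\Theta=1$ for $t<0$ and $\Theta=0$ for $t>\delta$. The motion of the rotor and its rate of rotation are
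$$
v_0=\Theta(s_\varepsilon)R_\varepsilon,\qquad \ell(z)=\int_{D^-}z\cdot R\Big/\int_{D^-}R_\varepsilon\cdot R .
$$
The field $v_0$, extended by zero, belongs to $\mathcal X$. Both $v_0$ and $\hat v_0$ are supported in $D^+$, and $\ell(v_0)=1$.

**Lemma 5.** *Fix $\delta$ and write $\|\cdot\|=\|\cdot\|_{\eta_\varepsilon}$. For all sufficiently small $\varepsilon$ and all $z\in\mathcal X$,*
$$
\|Ev_0\|\lesssim\varepsilon,\qquad \|\hat v_0\|_{L^2}\lesssim1,\qquad \|\varepsilon G_0[\hat v_0]-2Ev_0\|\lesssim\delta^{1/4}\varepsilon, \tag{14}
$$
$$
\varepsilon|\ell(z)|\lesssim\|Ez\|,\qquad \varepsilon\|\hat z-\ell(z)\hat v_0\|_{L^2(\mathcal B)}\lesssim\delta^{1/4}\|Ez\|. \tag{15}
$$
*The constants do not depend on $\delta$ or $\varepsilon$.*

*Proof.* *Step 1: proof of (14).* In the core $D_\varepsilon=\{s_\varepsilon<0\}$ we have $Ev_0=\varepsilon EZ+O(\varepsilon^2)$. In $S_\varepsilon$, which has volume $O(\delta)$,
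$$Ev_0=\Theta(s_\varepsilon)ER_\varepsilon+\Theta'(s_\varepsilon)\nabla s_\varepsilon\odot R_\varepsilon .$$
The first term is $O(\varepsilon)$. The second is $O(1/\delta)$ and is supported where $\omega=\omega_0$. Thus
$$
\|Ev_0-\varepsilon1_{D_\varepsilon}EZ\|^2\lesssim\varepsilon^4+\varepsilon^2\delta+\omega_0/\delta\lesssim\delta^{1/2}\varepsilon^2 .
$$
Also $\|v_0-1_DR\|_{L^2}\lesssim\delta^{1/2}$. For $d=2$ we have $\nabla^\perp(1_D\hat R)=1_DR$, so Poincaré's inequality gives the same bound for $\hat v_0-1_D\hat R$. The sets $D$ and $D_\varepsilon$ differ by a set of volume $O(\varepsilon)$. Hence $\|\hat v_0-1_{D_\varepsilon}\hat R\|_{L^2}\lesssim\delta^{1/2}$ in both dimensions, and (14) follows from (12).

*Step 2: the layers resist normal strain.* We claim that, for $\zeta\in C^1(\overline U)$,
$$
\Big|\int_U\zeta\,(n_\varepsilon\otimes n_\varepsilon):Ez\Big|\lesssim\|\zeta\|_{C^1}\|Ez\|. \tag{16}
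$$
Let $H(t)=\int_0^t(1-\chi_0(N\tau/\delta))\,d\tau$ on $[0,\delta]$, and $H=0$ elsewhere. Then $H$ is Lipschitz and $|H|\lesssim1/N$. The function $1-H'(s_\varepsilon)$ is bounded and is supported where $\omega=1$. So it suffices to bound the integral in (16) with the extra factor $H'(s_\varepsilon)$.

The field $\Psi=H(s_\varepsilon)\,\zeta\,n_\varepsilon/|\nabla s_\varepsilon|$ has compact support in $U$. Therefore
$$\sum_{k,l}\int\partial_l\Psi_k\,\partial_kz_l=\int\operatorname{div}\Psi\,\operatorname{div}z=0 .$$
Expanding $\partial_l\Psi_k$ gives
$$
\Big|\int_UH'(s_\varepsilon)\,\zeta\,(n_\varepsilon\otimes n_\varepsilon):Ez\Big|\lesssim N^{-1}\|\zeta\|_{C^1}\|\nabla z\|_{L^2(U)} .
$$
By (10), $\|\nabla z\|_{L^2(U)}\lesssim\omega_0^{-1/2}\|Ez\|\le N\|Ez\|$. This proves (16).

*Step 3: a test function.* Let $\zeta_0$ be the projection of $Z\cdot n$ onto the orthogonal complement, in $L^2(\Sigma)$, of the normal traces of rigid motions. It is smooth, and it is nonzero by (P). Let $\zeta_*(y+tn(y))$ be $\zeta_0(y)$ divided by the Jacobian of the normal coordinates. Since $(n\otimes n):Ez=\partial_n(z\cdot n)$,
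$$
\int_U\zeta_*\,(n\otimes n):Ez=\int_\Sigma\zeta_0(y)\,\big(z(y+s_0n)-z(y-s_0n)\big)\cdot n\,dy .
$$
The outer term is $O(\|Ez\|)$ by (11) and the trace theorem. The inner term vanishes for a rigid motion $k$, because $k(y-s_0n)\cdot n=k(y)\cdot n$. So it is $O(\|Ez\|)$ by Korn's inequality in $D^-$. Combining this with (16), we obtain
$$
\Big|\int_U\zeta_*\,(n_\varepsilon\otimes n_\varepsilon-n\otimes n):Ez\Big|\lesssim\|Ez\|. \tag{17}
$$

*Step 4: proof of (15).* Keep $\delta$ fixed. Take any $\varepsilon_i\to0$ and $z_i\in\mathcal X$ with $\|Ez_i\|=\varepsilon_i$, where the norm, $\ell$ and $v_0$ correspond to $\varepsilon_i$. By homogeneity, it suffices to find a subsequence along which
$$
\limsup|\ell(z_i)|\lesssim1,\qquad \limsup\|\hat z_i-\ell(z_i)\hat v_0\|_{L^2(\mathcal B)}\lesssim\delta^{1/4}. \tag{18}
$$
Indeed, (15) then holds for small $\varepsilon$ with doubled constants.

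By (10), $\|z_i\|_{H^1(\mathcal B)}\lesssim\delta^{-3/4}$. Pass to a subsequence that converges to some $z$ weakly in $H^1(\mathcal B)$ and strongly in $L^2(\mathcal B)$. Then $Ez=0$ outside $S=\{0<s<\delta\}$, and $z=0$ outside $D^+$ by (11). So $z$ is rigid in $D$ and vanishes where $s>\delta$. Poincaré's inequality along the normals gives
$$
\|z\|_{L^2(S)}\lesssim\delta\|\nabla z\|_{L^2(S)}\lesssim\delta^{1/4}. \tag{19}
$$
The limit of (16) gives $\partial_n(z\cdot n)=0$ in $U$, and hence $z\cdot n=0$ in $U$. By (P), $z=\lambda R$ in $D$ for some $\lambda$, and $\ell(z_i)\to\lambda$.

Divide (17) by $\varepsilon_i$ and pass to the limit. This gives
$$\Big|\int_S2\zeta_*\,(j\odot n):\nabla z\Big|\lesssim1 .$$
By integration by parts and (13), the integral equals
$$
-\lambda\int_\Sigma\zeta_0\,j\cdot R-\int_Sz\cdot\operatorname{div}(2\zeta_*\,j\odot n)=\lambda\int_\Sigma\zeta_0^2+O\big(\|z\|_{L^2(S)}\big).
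$$
Therefore $|\lambda|\lesssim1$.

Finally, $z_i-\ell(z_i)v_0$ converges in $L^2(\mathcal B)$ to $z-\lambda\Theta(s)R$. This field vanishes outside $S$, and its norm is $\lesssim\delta^{1/4}$ by (19). This proves (18) for $d=3$. For $d=2$, apply in addition the Poincaré inequality
$$\|\phi\|_{L^2(\mathcal B)}\lesssim\|\nabla\phi\|_{L^2(\mathcal B)}+\|\phi\|_{L^2(\mathcal B\setminus D^+)}$$
to $\phi=\hat z_i-\ell(z_i)\hat v_0$. The last term tends to zero by (11). ∎

**Lemma 6.** *There are $\delta,\varepsilon_0>0$, depending only on $d$, with the following property. Put $\gamma=\delta^{1/4}$. Let $\Omega\supset\mathcal B$ and $0<\varepsilon<\varepsilon_0$, and let the linear operator $M$ satisfy*
$$
|Mv-\varepsilon G_0[\hat v]|\le\gamma\varepsilon|\hat v|\ \text{ in }\mathcal B,\qquad |Mv|\le\gamma(|v|+|\hat v|)\ \text{ in }\Omega \tag{20}
$$
*for all $v\in X$. Then $I-T_w$ and $I-T_{\eta_\varepsilon}$ are invertible, with indices $+1$ and $-1$, respectively.*

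*Proof.* By (10), the norm of $T_w$ with respect to $\|E\cdot\|_w$ is at most $2\sqrt2\gamma$. This gives the first assertion for small $\gamma$.

Now give $X$ the norm $\|E\cdot\|$ of Lemma 5, and put $Pz=\ell(z)v_0$. By (14) and (15), $P$ is a projection of rank one with $\|P\|\lesssim1$. By (14) and (20),
$$\|Mv_0-2Ev_0\|\lesssim\gamma\varepsilon .$$
To estimate $M(z-Pz)$, use (20) with (15) inside $\mathcal B$, and (20) with (11) outside $\mathcal B$. This gives $\|M(z-Pz)\|\lesssim\gamma\|Ez\|$. Consequently
$$
\|Mz-2EPz\|\le|\ell(z)|\,\|Mv_0-2Ev_0\|+\|M(z-Pz)\|\lesssim\gamma\|Ez\| .
$$
Orthogonal projection onto $EX$ yields $\|T_{\eta_\varepsilon}-2P\|\lesssim\gamma$.

The operator $I-2P$ is its own inverse, has norm $\lesssim1$, and has index $-1$. The constants do not depend on $\delta$. So for sufficiently small $\delta$, the segment from $I-2P$ to $I-T_{\eta_\varepsilon}$ consists of invertible operators. Fix such a $\delta$, take $\varepsilon_0$ from Lemma 5, and apply Lemma 1. ∎

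### 2.3 Planar domains with holes

The rotor requires $G_\rho\ne0$. If $G_\rho=0$ and the domain has a hole, we use a thin curved strut instead.

**Lemma 7.** *Let $d=2$, let $\Omega$ have at least one hole, and let $g=\rho^{-1/2}$ be a nonconstant element of $\mathcal P$. Then there are a singular polynomial viscosity and an odd polynomial viscosity.*

*Proof.* *Step 1: reduction to a matrix.* Let $\Omega_1,\dots,\Omega_m$ be the holes, and let $\Omega_0$ be the unbounded component of the complement. Write $\mathsf D=E\nabla^\perp$ and $\eta=g\mu$. For $\mathbf p\in\mathcal P^m$, let $\mathcal H(\mathbf p)$ consist of the functions in $H^2(\mathbb R^2)$ that vanish on $\Omega_0$ and equal $p_i$ on $\Omega_i$. Let $\phi_{\mathbf p}$ minimize $\|\mathsf D\phi\|_\eta$ over $\mathcal H(\mathbf p)$, and put
$$
\mathcal R_\eta(\mathbf p,\mathbf q)=\int_\Omega\eta\,\mathsf D\phi_{\mathbf p}:\mathsf D\phi_{\mathbf q},\qquad \mathbf R_\eta=\big[\mathcal R_\eta(g\mathbf e_k,\mathbf e_i)\big]_{i,k=1}^m .
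$$
The elements of $X$ are the fields $\nabla^\perp\psi$ with $\psi\in\mathcal H(\mathbf c)$, $\mathbf c\in\mathbb R^m$. The elements of $X_\rho$ are the fields $g\nabla^\perp\phi-\phi\nabla^\perp g$ with $\phi\in\mathcal H(g\mathbf c)$. By (8), the value of $a_\mu$ on such a pair is $\int\eta\,\mathsf D\phi:\mathsf D\psi$.

This form is coercive on $\mathcal H(0)$, and each $\phi_{\mathbf p}$ is orthogonal to $\mathcal H(0)$. Hence $F_\mu$ equals $I\oplus\mathbf R_\eta$ up to isomorphisms that depend continuously on $\eta$. By Lemma 2, it suffices to make $\det\mathbf R_\eta$ take both signs. We may use discontinuous weights and mollify them afterwards, since $\mathbf R_\eta$ is continuous under almost everywhere convergence of weights with common positive upper and lower bounds.

*Step 2: separating the holes.* Surround each hole $\Omega_i$ by a smooth Jordan curve $\Gamma_i\subset\Omega$, so that the closed interiors of these curves are disjoint. After a small perturbation, $g$ is nonconstant on each $\Gamma_i$. Let $\mathcal O_i\Subset\Omega$ be thin tubular neighbourhoods of the curves, with disjoint closures, and let $\eta_i$ be a weight on $\mathcal O_i$. Define a positive semidefinite symmetric form on $\mathcal P$ by
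$$\mathcal R_i(p,p)=\min\int_{\mathcal O_i}\eta_i|\mathsf D\phi|^2 .$$
The minimum is over the $\phi\in H^2(\mathbb R^2)$ that equal $p$ on the inner component of $\mathbb R^2\setminus\mathcal O_i$ and vanish on the outer one.

Let $\eta=\eta_i$ on $\mathcal O_i$, and let $\eta$ be a constant tending to infinity on the rest of $\Omega$. Then
$$\mathcal R_\eta(\mathbf p,\mathbf p)\to\sum_i\mathcal R_i(p_i,p_i).$$
The sum of the individual minimizers gives the upper bound. For the lower bound, a weak limit $\phi$ of the $\phi_{\mathbf p}$ satisfies $\mathsf D\phi=0$ outside $\bigcup\overline{\mathcal O_i}$. On each component of that set it therefore equals the prescribed polynomial, and lower semicontinuity applies.

Thus $\mathbf R_\eta\to\operatorname{diag}(\mathcal R_i(g,1))$. It remains to choose $\mathcal O_i$ and $\eta_i$ so that $\mathcal R_i(g,1)$ has a prescribed sign.

*Step 3: the strut.* Choose $y\in\Gamma_i$ with unit tangent $\tau$ such that $\partial_\tau g(y)\ne0$. For $L\ne0$, use polar coordinates $(r,\theta)$ centred at $y-L\tau$. The circle $r=|L|$ crosses $\Gamma_i$ orthogonally at $y$. For $p\in\mathcal P$, the function $p-r\partial_rp$ has a constant value $l(p)$ on this circle. We have
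$$l(1)=1,\qquad l(g)=g(y)-L\,\partial_\tau g(y).$$
Choose $L$ so that $l(g)$ is nonzero and has the prescribed sign.

Fix a short arc of the circle around $y$. Take $\mathcal O_i$ so thin that the arc crosses it once, with endpoints in the two components of $\mathbb R^2\setminus\overline{\mathcal O_i}$. For small $\delta$, let $\eta_i=\delta^{-3}$ on the strip $|r-|L||<\delta$ along the arc, and $\eta_i=1$ elsewhere. In the polar frame, the two independent entries of $\mathsf D\phi$ are
$$
r^{-2}\partial_\theta(\phi-r\phi_r)\qquad\text{and}\qquad \tfrac12\big(\phi_{rr}-\phi_r/r-\phi_{\theta\theta}/r^2\big).
$$
For a competitor with $p=1$, the quantity $\phi-r\phi_r$ changes by one along almost every concentric arc of the strip. The Cauchy–Schwarz inequality gives $\mathcal R_i(1,1)\gtrsim\delta^{-2}$, with a constant independent of $\delta$.

Now let $p=g-l(g)$, so that $l(p)=0$. Choose a smooth cutoff $\xi$ that equals one near the inner component, vanishes near the outer component, and depends only on $\theta$ near the arc. The first entry of $\mathsf D(\xi p)$ vanishes on the arc. The second entry is there a smooth function $e(\theta)$, supported in a compact subarc inside $\mathcal O_i$.

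Subtract from $\xi p$ the function $(r-|L|)^2e(\theta)$, cut off in $r$ near the arc. We obtain a smooth competitor $\phi$, independent of $\delta$, with $\mathsf D\phi=0$ on the arc. Hence $|\mathsf D\phi|\lesssim\delta$ in the strip, and $\mathcal R_i(p,p)\lesssim1$. It follows that
$$
\mathcal R_i(g,1)=l(g)\,\mathcal R_i(1,1)+O\big(\mathcal R_i(1,1)^{1/2}\big),
$$
which has the sign of $l(g)$ for small $\delta$. ∎

### 2.4 The classification and the critical contrast

**Theorem 1.** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain, and let $\rho$ be smooth and positive on $\overline\Omega$. The following are equivalent.*

*(a) Problem (4) has a unique solution for every viscosity and every $f\in V'$.*

*(b) Either $\rho$ is constant, or $d=2$, $\Omega$ is simply connected and $\rho^{-1/2}\in\mathcal P$.*

*If (b) fails, there are a singular polynomial viscosity and an odd polynomial viscosity.*

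*Proof.* For constant $\rho$, (a) is classical. In the other case of (b), Lemma 3 gives $M=0$, so $F_\mu$ is an isomorphism by (9).

Suppose that (b) fails. If $G_\rho\equiv0$, then Lemma 7 applies. Otherwise choose $x_0\in\Omega$ with $G_\rho(x_0)\ne0$, and take $M$ and $c$ from Lemma 3. Change variables by $x=x_0+rOx'$, where $0<r\le1$ and the rotation $O$ turns $G_\rho(x_0)$ into a positive multiple of $G_0$.

For small $r$, the new domain contains $\mathcal B$. The new operator $M'$ satisfies
$$|M'v|\le cr(|v|+|\hat v|)\ \text{ everywhere},\qquad M'v=G'[\hat v]\ \text{ in }\mathcal B .$$
Here $G'(x')$ is $r^{4-d}G_\rho(x)$, written in the rotated frame. Put
$$
\varepsilon=r^{4-d}|G_\rho(x_0)|/|G_0|, \tag{21}
$$
so that $G'(0)=\varepsilon G_0$. Since $G_\rho$ is continuous, (20) and $\varepsilon<\varepsilon_0$ hold for small $r$.

The change of variables conjugates the operators $T_\eta$. So Lemma 6 gives two smooth weights on $\Omega$ for which the operators $I-T_\eta$ have opposite indices. By (9) and Lemma 2, the required viscosities exist. ∎

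Define the *critical contrast* by
$$\kappa_*(\rho)=\inf\{\kappa(\mu):\mu\text{ is singular}\}.$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $d=3$ or that $\Omega$ is simply connected. Let $\Lambda\ge1$, and assume that*
$$
\kappa(\rho)\le\Lambda,\qquad 0<\|G_\rho\|_\infty\le\Lambda,\qquad |G_\rho(x)-G_\rho(y)|\le\Lambda\|G_\rho\|_\infty|x-y|\quad(x,y\in\overline\Omega).
$$
*Then there are $c_1,c_2>0$, depending only on $\Omega$ and $\Lambda$, such that*
$$
c_1\|G_\rho\|_\infty^{-2}\le\kappa_*(\rho)\le c_2\|G_\rho\|_\infty^{-2}. \tag{22}
$$
*Both polynomial viscosities of Theorem 1 can be chosen with contrast at most $c_2\|G_\rho\|_\infty^{-2}$.*

*Proof.* Here $Mv=G_\rho[\hat v]$ in $\Omega$ and $\kappa(\beta)\le\Lambda$. If $\mu$ is singular, then $v=T_\eta v$ for some $v\ne0$, where $\eta=\beta\mu$. The inequalities of Poincaré and Korn give
$$
\|Ev\|_\eta\le\|Mv\|_\eta\lesssim\|G_\rho\|_\infty\,\kappa(\eta)^{1/2}\|Ev\|_\eta .
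$$
Since $\kappa(\eta)\le\Lambda\kappa(\mu)$, the lower bound follows.

By compactness, there is $r_0=r_0(\Omega,\Lambda)>0$ such that every point of $\overline\Omega$ lies within $1/(2\Lambda)$ of the centre of a ball of radius $2r_0$ contained in $\Omega$. We can therefore choose such a centre $x_0$ with $|G_\rho(x_0)|\ge\frac12\|G_\rho\|_\infty$.

Repeat the proof of Theorem 1 with $r\le r_0$. We may take $c=\Lambda$. Moreover $\varepsilon\le r\Lambda$, and $|G'-\varepsilon G_0|\le4|G_0|\Lambda r\varepsilon$ in $\mathcal B$. So the hypotheses of Lemma 6 hold with a radius $r$ that depends only on $\Omega$ and $\Lambda$. For this $r$, (21) gives $\varepsilon\asymp\|G_\rho\|_\infty$. Both weights have contrast at most
$$\delta^{-3/2}\varepsilon^{-2}e^{2\operatorname{diam}(\Omega)/r}.$$
Dividing them by $\beta$ and applying Lemma 2 increases the contrast by a factor of at most $2\Lambda$. ∎

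## 3 The shift-splitting method

Let $V_h\subset V$ and $Q_h\subset Q$ be finite-dimensional spaces. Assume that they satisfy the usual inf-sup condition for the divergence uniformly in $h$, and that they approximate every element of $V$ and $Q$ as $h\to0$. We call this a *stable conforming discretization*. With bases $\{v_k\}$ and $\{q_i\}$, problem (4) gives the matrix (2), where
$$
A_{ik}=2a_\mu(v_k,v_i),\qquad B_{ik}=-(q_i,\operatorname{div}v_k),\qquad C_{ik}=B_{ik}-(q_i,b\cdot v_k).
$$
The matrix $A$ is SPD and $B$ has full row rank. The iteration matrix of (1) is $(W+\mathcal A)^{-1}(W-\mathcal A)$. Its eigenvalues are $(1-\lambda)/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $W^{-1}\mathcal A$.

**Theorem 3.** *Suppose that condition (b) of Theorem 1 fails. There is a polynomial viscosity for which (4) is well posed and the following holds. For every stable conforming discretization and all sufficiently small $h$,*
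$$\det\mathcal A<0 .$$
*For these $h$ and every SPD matrix $W$, either $W+\mathcal A$ is singular, or the iteration matrix has a real eigenvalue of modulus greater than one. Under the hypotheses of Theorem 2, the viscosity can be chosen with contrast at most $c_2\|G_\rho\|_\infty^{-2}$.*

*Proof.* Take the odd viscosity $\mu$ of Theorem 1 or Theorem 2. Let $\mathcal A_0$ be the matrix (2) with $C$ replaced by $B$. Then
$$\det\mathcal A_0=\det A\,\det(BA^{-1}B^T)>0 .$$
Let $K_h:V\to V_h$ be the mixed approximation of (5). The matrix $\mathcal A_0^{-1}\mathcal A$ is block triangular, with diagonal blocks $I-K_h|_{V_h}$ and $I$.

The discrete Stokes solution operators are uniformly bounded and converge strongly to the continuous one. The map $u\mapsto b\cdot u$ is compact from $V$ to $L^2$. Hence $K_h\to K_\mu$ in the operator norm. The operators $K_h$ and $K_h|_{V_h}$ have the same nonzero eigenvalues, with the same multiplicities. By Lemma 1, for small $h$,
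$$
\operatorname{sign}\det\mathcal A=\operatorname{ind}(I-K_h)=\operatorname{ind}(I-K_\mu)=-1 .
$$
The real matrix $W^{-1}\mathcal A$ thus has negative determinant, so it has a negative eigenvalue $\lambda$. Either $\lambda=-1$, or $|(1-\lambda)/(1+\lambda)|>1$. ∎

**Remark 1.** In three dimensions, Theorem 3 is a converse to Theorem 2 of [17] within the class (3). The iteration converges for every viscosity on all fine meshes only if the density is constant, even when the shift may depend on the viscosity and the mesh. The same holds in planar domains with holes.

**Remark 2.** If $\det\mathcal A<0$ and $\det P>0$, then $I-P^{-1}\mathcal A$ has a real eigenvalue greater than one. So the stationary iteration of every such splitting diverges too. The choice $P=\mathcal A_0$ takes the term $b\cdot u$ from the previous step, as in the explicit formulation of [12].

**Remark 3.** Lemma 4 of [17] states that (2) is nonsingular whenever $A$ is SPD and $B$, $C$ have full rank. One also needs $CA^{-1}B^T$ to be nonsingular, as the example $A=I_2$, $B=(1,0)$, $C=(0,1)$ shows. This does not affect the case $C=kB$.

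The next result is a perturbation estimate. It shows that, for $d=3$, the order of the contrast in Theorem 3 cannot be lowered.

**Theorem 4.** *For a stable conforming discretization, there is $c_3>0$, depending only on $\Omega$ and the inf-sup constant, with the following property. If*
$$\kappa(\mu)\,\|\nabla\log\rho\|_\infty^2<c_3,$$
*then for each $h$ the iteration (1) with $W=\operatorname{diag}(A,\alpha I)$ converges for all sufficiently large $\alpha$.*

*Proof.* Let $y\ne0$ be the coefficient vector of $q\in Q_h$. The inf-sup condition and the inequalities of Poincaré and Korn give
$$
|A^{-1/2}B^Ty|\gtrsim\frac{\|q\|_{L^2}}{(\operatorname{ess\,sup}\mu)^{1/2}},\qquad |A^{-1/2}(C-B)^Ty|\lesssim\frac{\|b\|_\infty\|q\|_{L^2}}{(\operatorname{ess\,inf}\mu)^{1/2}} .
$$
For small $c_3$, the second quantity is smaller than the first. Then $y^TCA^{-1}B^Ty>0$, so every eigenvalue $\sigma$ of $CA^{-1}B^T$ has positive real part.

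Eliminating the velocity shows that every eigenvalue $\lambda\ne1$ of $W^{-1}\mathcal A$ satisfies $\alpha\lambda(1-\lambda)=\sigma$ for one such $\sigma$. As $\alpha\to\infty$, the two roots are $1+O(\alpha^{-1})$ and $\sigma/\alpha+O(\alpha^{-2})$. Both have positive real part for large $\alpha$, and hence $|(1-\lambda)/(1+\lambda)|<1$. ∎

## 4 Examples

**Example 1.** Let $\rho=e^{t\varphi}$, where $\varphi$ is a fixed smooth nonconstant function and $t\to0^+$. If $d=2$, let $\Omega$ be simply connected. For $d=3$ we have $G_\rho=t\nabla\varphi$. For $d=2$,
$$
G_\rho=-\frac t2E\nabla^\perp\varphi+\frac{t^2}4\nabla\varphi\odot\nabla^\perp\varphi .
$$
For small $t$, the hypotheses of Theorem 2 hold with $\Lambda$ independent of $t$. We obtain the following orders.

| Case | $\kappa_*(e^{t\varphi})$ |
|---|---|
| $d=3$ | $\asymp t^{-2}$ |
| $d=2$, $\varphi\notin\mathcal P$ | $\asymp t^{-2}$ |
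| $d=2$, $\varphi\in\mathcal P$ | $\asymp t^{-4}$ |

The first line includes every smooth nonconstant radial profile in a spherical shell. For the exponential stratification $\rho=e^{-tx_d}$, the critical contrast has order $t^{-2}$ in a cube and order $t^{-4}$ in a square.

**Example 2.** Let $\Omega=(0,1)^2$, $g=1+tx_2/2$ with $t>0$, and $\rho=g^{-2}$. By (9), problem (3) can be solved as follows, for every viscosity and every $t$.

1. Solve the incompressible Stokes problem with viscosity $g\mu$ and force $f$, and let $\phi\in H_0^2(\Omega)$ be its stream function.
2. Set $u=g\nabla^\perp\phi-\phi\nabla^\perp g$.
3. Recover $p$ from the first equation of (3).

The first step is a classical saddle point problem, for which the SS method converges unconditionally [5]. This density differs from $e^{-tx_2}$ only by $O(t^2)$, and the latter has a singular viscosity for every $t>0$. The density $g^{-2}$ itself has one as soon as a small closed disc is removed from the square.

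## 5 Conclusion

We have classified the smooth densities for which the no-slip Stokes problem is uniquely solvable for every viscosity. For all other densities, there are well-posed problems on which no SPD shift makes the SS iteration converge on fine meshes of a stable conforming discretization. Under the hypotheses of Theorem 2, the critical viscosity contrast has the exact order $\|G_\rho\|_\infty^{-2}$.

These are worst-case results: the viscosities are specially constructed, and we have not computed the constants in (22). Theorem 3 concerns the stationary iteration and does not imply that preconditioned GMRES converges slowly. For the exceptional planar densities, we have proved solvability and a reduction to a symmetric problem, but not unconditional convergence of (1) on the original matrix. Free-slip boundary conditions are not treated.
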